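# The 4/3 law for the martingale relaxation of barycentric optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the relaxed barycentric transport problem studied by Guo, Nilsson and Wiesel responds to a small reward $\varepsilon$ for volatility. For equal marginals in any dimension, and for arbitrary marginals on the line, we expand the value up to order $\varepsilon^{4/3}$ and the optimal drift up to order $\varepsilon^{2/3}$, assuming only finite second moments. For equal marginals the coefficient satisfies an entropy power inequality. For general marginals in dimension $d\ge2$ the remainder admits no rate. The expansions of the value carry over to the Schrödinger–Bass bridge between marginals in convex order.

## 1. Introduction and main results

Fix probability measures $\mu,\nu$ on $\mathbb R^d$ with finite second moments, and write $\mathcal T_2$ for the squared $2$-Wasserstein distance. The barycentric transport cost is
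$$\overline{\mathcal T}_2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|\mathrm{mean}(\pi_x)-x|^2\,\mu(dx).$$
By [GJ20], its optimizers first apply a map $\nabla\varphi$, which sends $\mu$ to a measure $\bar\mu$ below $\nu$ in convex order, and then follow any martingale from $\bar\mu$ to $\nu$. A canonical martingale is the stretched Brownian motion of [BBHK20]. For $\eta\preceq_c\nu$ it solves
$$P(\eta,\nu):=\sup_{\pi\in\Pi_M(\eta,\nu)}\int\mathrm{MCov}(\pi_x,\gamma_1)\,\eta(dx),$$
where $\gamma_1$ is the standard Gaussian and $\mathrm{MCov}$ is the maximal covariance. The two problems are combined in [BPRS25] into
$$V_\varepsilon(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int|\mathrm{mean}(\pi_x)-x|^2-2\varepsilon\,\mathrm{MCov}(\pi_x,\gamma_1)\,\mu(dx),\qquad\varepsilon>0.$$
Guo, Nilsson and Wiesel [GNW25], whose functional $\overline{\mathcal T}^{\alpha,\beta}$ equals $\alpha V_{\beta/2\alpha}$, give the dynamic form
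$$V_\varepsilon(\mu,\nu)=\inf\Big\{\mathbb E\int_0^1|v_t|^2-2\varepsilon\big(\langle B_t,v_t\rangle+\mathrm{Tr}\,\sigma_t\big)\,dt:\ dX_t=v_tdt+\sigma_tdB_t,\ X_0\sim\mu,\ X_1\sim\nu\Big\}.\tag{1}$$
For $\varepsilon=0$ see also [GLS25]. The optimal coupling $\pi^\varepsilon$ is unique, and (1) is attained with the drift $v_\varepsilon(X_0)$, where $v_\varepsilon(x):=\mathrm{mean}(\pi^\varepsilon_x)-x$.

The obvious candidate in (1) is the drift $v_0:=\nabla\varphi-\mathrm{Id}$ together with stretched Brownian motion. Its excess cost is
$$R_\varepsilon(\mu,\nu):=\overline{\mathcal T}_2(\mu,\nu)-2\varepsilon P(\bar\mu,\nu)-V_\varepsilon(\mu,\nu)\ \ge0.$$
This candidate is stated to be optimal in [GNW25, Theorem 2 and Proposition 5], but in general it is not. For $\mu=\nu=\gamma_1$ on the line it has cost $0$, whereas the Gaussian coupling with correlation $1-\delta$ costs $\delta^2-2\varepsilon\sqrt{2\delta-\delta^2}$, which is negative for small $\delta$. A small inward drift makes room for volatility. The identity (1) itself is unaffected, as we check in Section 3.

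In this note we ask how much additional drift the optimizer uses, and how much it gains by doing so.

Let $\mathcal C$ be the set of $f\in C^2(\mathbb R^d)$ whose Hessian is bounded and everywhere positive definite, and put
$$J(\nu):=\inf_{f\in\mathcal C}\mathcal E_\nu(f),\qquad\mathcal E_\nu(f):=\int|\nabla f|^2+\mathrm{Tr}\big((D^2f)^{-1}\big)\,d\nu.$$
Our first result treats equal marginals, for which $v_0=0$ and $R_\varepsilon=-V_\varepsilon$.

**Theorem 1.** *For every $\nu\in\mathcal P_2(\mathbb R^d)$, as $\varepsilon\downarrow0$,*
$$V_\varepsilon(\nu,\nu)=-J(\nu)\,\varepsilon^{4/3}+o(\varepsilon^{4/3}).$$
*Moreover $\varepsilon^{-2/3}v_\varepsilon$ converges in $L^2(\nu)$. Its limit is also the $L^2(\nu)$-limit of $-\nabla f_n$, for every minimizing sequence $(f_n)$ of $\mathcal E_\nu$.*

If some $f$ attains $J(\nu)$, its Euler–Lagrange equation is the stationary Fokker–Planck equation for $\nu$ and the diffusion $dX_t=-\nabla f(X_t)dt+(D^2f(X_t))^{-1}dB_t$. Thus $J$ plays the part that Fisher information and the Langevin diffusion play in the small-noise Schrödinger problem [CT21, AHMP25]. It also behaves like an information functional. Set $c_0:=3\cdot2^{-2/3}$.

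**Proposition 2.** *If $\nu$ has covariance matrix $\Sigma$ and entropy power $N(\nu)$, then*
$$c_0\,d\,N(\nu)^{1/3}\le J(\nu)\le c_0\,\mathrm{Tr}(\Sigma^{1/3}).$$
*For invertible $\Sigma$, the second inequality is an equality if and only if $\nu$ is Gaussian. We have $J(\nu)>0$ whenever $\nu$ has a nonzero absolutely continuous part. For all $\nu_1,\nu_2\in\mathcal P_2(\mathbb R^d)$,*
$$J(\nu_1*\nu_2)^3\ge J(\nu_1)^3+J(\nu_2)^3.$$

On the line we answer the question for all marginals. Write $q_\eta$ for the quantile function of $\eta$, $q_\eta'$ for its almost everywhere derivative, and $G_\eta(u):=\int_u^1q_\eta$. The function $\zeta:=q_\mu-q_{\bar\mu}$ is nondecreasing. Define
$$S:=\{u\in(0,1):G_{\bar\mu}(u)=G_\nu(u)\},\qquad w:=\mathbf 1_S\,q_\nu',\qquad F:=\operatorname{supp}(d\zeta),$$
let $\mathcal A:=\{A\in H^1_0(0,1):A\ge0,\ A=0\text{ on }F\}$, and set
$$\Lambda(\mu,\nu):=\sup_{A\in\mathcal A}\mathcal L(A),\qquad\mathcal L(A):=\int_0^12\sqrt{2Aw}-|A'|^2\,du.$$

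**Theorem 3.** *Let $\mu,\nu\in\mathcal P_2(\mathbb R)$. Then $\mathcal L$ has a unique maximizer $A_*\in\mathcal A$, and as $\varepsilon\downarrow0$,*
$$V_\varepsilon(\mu,\nu)=\overline{\mathcal T}_2(\mu,\nu)-2\varepsilon P(\bar\mu,\nu)-\Lambda(\mu,\nu)\,\varepsilon^{4/3}+o(\varepsilon^{4/3}),$$
$$\varepsilon^{-2/3}(v_\varepsilon-v_0)\circ q_\mu\to A_*'\quad\text{in }L^2(0,1).$$
*Furthermore $0\le R_\varepsilon(\mu,\nu)\le c_0\mathrm{Var}(\nu)^{1/3}\varepsilon^{4/3}$ for every $\varepsilon>0$, and the constant $c_0$ is optimal.*

The set $S$ consists of the quantile levels that martingales from $\bar\mu$ to $\nu$ cannot cross. On each component of $(0,1)\setminus F$ the map $\nabla\varphi$ is a translation. Testing with small multiples of the distance to $F\cup\{0,1\}$ shows that $\Lambda>0$ exactly when $w$ does not vanish almost everywhere off $F$. The $4/3$ term therefore comes from absolutely continuous mass that barycentric transport translates rigidly and does not spread.

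Theorems 1 and 3 have no common generalization to all marginals in all dimensions. We always have $R_\varepsilon=o(\varepsilon)$, by Lemma 8 below, and this cannot be improved.

**Theorem 4.** *Let $d\ge2$ and let $\omega(\varepsilon)>0$ tend to $0$ as $\varepsilon\downarrow0$. There are compactly supported $\mu\preceq_c\nu$ on $\mathbb R^d$ with $R_\varepsilon(\mu,\nu)\ge\varepsilon\,\omega(\varepsilon)$ for all small $\varepsilon$.*

These results also apply to the Schrödinger–Bass bridge of [AHL+26, HLM+26, HPT26]. Its value is
$$\mathrm{SB}_\varepsilon(\mu,\nu):=\inf\mathbb E\int_0^1|v_t|^2+\varepsilon|\sigma_t-I|^2\,dt,$$
with the infimum taken over the processes in (1).

**Corollary 5.** *If $\mu\preceq_c\nu$, then*
$$\mathrm{SB}_\varepsilon(\mu,\nu)=\varepsilon\Big(d+\int|x|^2d(\nu-\mu)-2P(\mu,\nu)\Big)-R_\varepsilon(\mu,\nu)+O(\varepsilon^{3/2}).$$
*In particular $\mathrm{SB}_\varepsilon(\nu,\nu)=d\varepsilon-J(\nu)\varepsilon^{4/3}+o(\varepsilon^{4/3})$, and on the line the second term of $\mathrm{SB}_\varepsilon(\mu,\nu)$ is $-\Lambda(\mu,\nu)\varepsilon^{4/3}$.*

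The closest earlier works are [BPRS25], which describes the optimizer for fixed $\varepsilon$, and [HPT26], which identifies the limiting problems of the Schrödinger–Bass bridge. Error bounds for a different relaxation, which is entropic and penalizes the second marginal, are obtained under regularity assumptions in [CXZ26]. To our knowledge, the expansions above and the functionals $J$ and $\Lambda$ are new.

## 2. Notation

We denote by $\mathcal P_2(\mathbb R^d)$ the probability measures with finite second moment, by $\Pi(\mu,\nu)$ the couplings, and by $\Pi_M(\mu,\nu)$ the martingale couplings. The disintegration of $\pi$ with respect to its first marginal is $(\pi_x)$. We write $\eta\preceq_c\nu$ if $\int f\,d\eta\le\int f\,d\nu$ for all convex $f$, and $\mathrm{MCov}(\rho,\rho'):=\sup_{\pi\in\Pi(\rho,\rho')}\int\langle y,z\rangle\,d\pi$. The entropy power of a measure with density $p$ is $(2\pi e)^{-1}\exp(-\frac2d\int p\log p)$. It is $0$ if there is no density.

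Matrices carry the Hilbert–Schmidt norm, $\|\cdot\|$ is an $L^2$-norm, and $f^*$ is the convex conjugate of $f$. In (1), $v$ and $\sigma$ are predictable and square integrable. Throughout, $X\sim\mu$ is independent of the Brownian motion $B$, $\gamma_t:=\mathrm{Law}(B_t)$, and
$$h:=\varepsilon^{2/3}.$$

On the line, $G_\eta$ is concave and $\mathcal T_2(\eta,\eta')=\|q_\eta-q_{\eta'}\|^2$. We have $\eta\preceq_c\nu$ if and only if $G_\eta\le G_\nu$ with equality at $0$. For $A\in H_0^1(0,1)$ and nondecreasing $q\in L^2(0,1)$, integration by parts gives
$$\int A\,dq=-\int_0^1A'q\,du\le\|A'\|\,\mathrm{sd}(q),\qquad\mathrm{sd}(q):=\Big\|q-\int_0^1q\Big\|.\tag{2}$$
The boundary terms vanish because $A(u)=o(u^{1/2})$ and $q(u)=O(u^{-1/2})$ at $0$, and likewise at $1$.

## 3. Preliminary results

We first recall the structure of the unperturbed problem.

**Proposition 6** ([GJ20, Theorem 1.2]). *There is a unique $\bar\mu\preceq_c\nu$ with*
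$$\overline{\mathcal T}_2(\mu,\nu)=\mathcal T_2(\mu,\bar\mu)=\min_{\eta\preceq_c\nu}\mathcal T_2(\mu,\eta).$$
*It equals $\nabla\varphi_\#\mu$ for a convex $C^1$ function $\varphi$ with $1$-Lipschitz gradient.*

Let $\mathcal K$ be the set of $\sigma(X,B_1)$-measurable $Y$ with $\mathrm{Law}(Y)\preceq_c\nu$. It is convex, closed and bounded in $L^2$. Put
$$\Phi_\varepsilon(Y):=\|\mathbb E[Y|X]-X\|^2-2\varepsilon\,\mathbb E\langle Y,B_1\rangle.$$
We use three standard facts.

* **(F1)** For $Y\in\mathcal K$, Strassen's theorem [Str65] gives, on an extension of the probability space, $\tilde Y\sim\nu$ with $\mathbb E[\tilde Y|X,B_1]=Y$.
* **(F2)** Let $(X,\tilde Y)\sim\pi\in\Pi(\mu,\nu)$. Brenier's theorem [Bre91], applied conditionally on $X$, gives $Y'\in\mathcal K$ with $(X,Y')\sim\pi$ and $\mathbb E\langle Y',B_1\rangle=\int\mathrm{MCov}(\pi_x,\gamma_1)\,d\mu\ge\mathbb E\langle\tilde Y,B_1\rangle$. Equality forces $\tilde Y=Y'$.
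* **(F3)** If $Y\sim\nu$ and $Z:=\mathbb E[Y|X]\sim\eta$, then $\mathbb E\langle Y,B_1\rangle\le P(\eta,\nu)$. Indeed, $(Z,Y)$ is a martingale and $B_1$ is independent of $Z$.

The next statement is a form of [BPRS25, Section 1.1.6 and Theorem 5.4]. We include a proof of the version we need.

**Proposition 7.** *For $\varepsilon>0$, $\Phi_\varepsilon$ has a unique minimizer $Y_\varepsilon$ in $\mathcal K$. The minimum is $V_\varepsilon(\mu,\nu)$, and $\pi^\varepsilon=\mathrm{Law}(X,Y_\varepsilon)$ is the unique optimal coupling. With $\xi:=X-\mathbb E[Y_\varepsilon|X]=-v_\varepsilon(X)$, there is a convex $g:\mathbb R^d\to\mathbb R$ such that*
$$Y_\varepsilon=\nabla g(\xi+\varepsilon B_1)\sim\nu.$$
*Moreover*
$$V_\varepsilon(\mu,\nu)=\min_{\eta\preceq_c\nu}\ \mathcal T_2(\mu,\eta)-2\varepsilon P(\eta,\nu).\tag{3}$$
*The minimum is attained at $\eta_\varepsilon:=\mathrm{Law}(X-\xi)$, and we have $\|\xi\|^2=\mathcal T_2(\mu,\eta_\varepsilon)$ and $\mathbb E\langle Y_\varepsilon,B_1\rangle=P(\eta_\varepsilon,\nu)$.*

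*Proof.* As $\Phi_\varepsilon$ is convex and continuous, it has a minimizer $Y\in\mathcal K$. By the first-order condition, $Y$ maximizes $\mathbb E\langle\cdot,W\rangle$ over $\mathcal K$, where $W:=\xi+\varepsilon B_1$. The variable $W$ has a positive density. Let $\nabla g$ be the Brenier map from its law to $\nu$. For $\tilde Y$ as in (F1),
$$\mathbb E\langle\tilde Y,W\rangle=\mathbb E\langle Y,W\rangle\ge\mathbb E\langle\nabla g(W),W\rangle.$$
Uniqueness in Brenier's theorem gives $\tilde Y=\nabla g(W)$, and so $Y=\nabla g(W)$. Strict convexity of the squared norm determines $\xi$, and hence $Y$.

By (F2), the cost of any $\pi\in\Pi(\mu,\nu)$ equals $\Phi_\varepsilon(Y')$ for some $Y'\in\mathcal K$ with $(X,Y')\sim\pi$. The cost of $\mathrm{Law}(X,Y)$ is at most $\Phi_\varepsilon(Y)$. This proves the assertions preceding (3).

Let $\eta\preceq_c\nu$ and $\kappa\in\Pi_M(\eta,\nu)$. Take an optimal coupling $(X,Z)$ of $\mu$ and $\eta$, independent of $B_1$. Given $(X,Z)$, let $\tilde Y\sim\kappa_Z$ be optimally coupled with $B_1$. Jensen's inequality gives
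$$\Phi_\varepsilon(\mathbb E[\tilde Y|X,B_1])\le\mathcal T_2(\mu,\eta)-2\varepsilon\int\mathrm{MCov}(\kappa_z,\gamma_1)\,\eta(dz),$$
which is "$\le$" in (3). The remaining assertions follow from $\|\xi\|^2\ge\mathcal T_2(\mu,\eta_\varepsilon)$ and (F3). ∎

Let $M^\varepsilon_t:=\mathbb E[Y_\varepsilon|X,B_t]$. This is a martingale in the filtration generated by $X$ and $B$. The cost of any process in (1) equals $\mathbb E\int_0^1|v_t|^2dt-2\varepsilon\mathbb E\langle X_1,B_1\rangle$, which is at least $\Phi_\varepsilon(\mathbb E[X_1|X_0,B_1])$ with $X=X_0$. The process $X-t\xi+M_t^\varepsilon-M_0^\varepsilon$ has cost $\Phi_\varepsilon(Y_\varepsilon)$. This is the argument of [GNW25] for (1), with the drift $v_\varepsilon$ in place of $v_0$.

We also need the qualitative limit.

**Lemma 8.** *We have $0\le R_\varepsilon(\mu,\nu)=o(\varepsilon)$. Every sequence $\varepsilon\downarrow0$ has a subsequence along which $Y_\varepsilon$ converges in $L^2$ to some $Y_0\sim\nu$ with $\mathbb E[Y_0|X]\sim\bar\mu$.*

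*Proof.* Taking $\eta=\bar\mu$ in (3) gives
$$0\le\frac{R_\varepsilon}{2\varepsilon}=\mathbb E\langle Y_\varepsilon,B_1\rangle-P(\bar\mu,\nu)-\frac{\Phi_0(Y_\varepsilon)-\overline{\mathcal T}_2(\mu,\nu)}{2\varepsilon}.\tag{4}$$
By Proposition 6, $\Phi_0(Y)\ge\overline{\mathcal T}_2(\mu,\nu)$ on $\mathcal K$, with equality only if $\mathbb E[Y|X]\sim\bar\mu$. Let $Y_0\in\mathcal K$ be a weak limit along a subsequence. Then (4) and weak lower semicontinuity of $\Phi_0$ give $\mathbb E[Y_0|X]\sim\bar\mu$ and $\mathbb E\langle Y_0,B_1\rangle\ge P(\bar\mu,\nu)$.

Construct $\tilde Y$ from $Y_0$ by (F1), and $Y'$ from $\tilde Y$ by (F2). By (F3),
$$P(\bar\mu,\nu)\le\mathbb E\langle Y_0,B_1\rangle=\mathbb E\langle\tilde Y,B_1\rangle\le\mathbb E\langle Y',B_1\rangle\le P(\bar\mu,\nu).$$
Hence $\tilde Y=Y'$ is $\sigma(X,B_1)$-measurable, and $Y_0=\tilde Y\sim\nu$. Since $\|Y_\varepsilon\|=\|Y_0\|$, the convergence is strong. By (4), $R_\varepsilon/\varepsilon\to0$ along the subsequence, and the original sequence was arbitrary. ∎

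## 4. Proofs

Both expansions rest on the following lemma. The device of solving a Hamilton–Jacobi–Bellman equation by conjugating a heat flow comes from the theory of Bass martingales; see [BBST23, AHL+26].

**Lemma 9.** *For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ and $\varepsilon>0$ there is a smooth function $(t,x)\mapsto f_t(x)$ on $(0,h)\times\mathbb R^d$ such that $0<D^2f_t\le I/t$,*
$$-2\,\partial_tf_t=|\nabla f_t|^2+\mathrm{Tr}\big((D^2f_t)^{-1}\big)-td\ \ge0,\tag{5}$$
*and, for all $s,t\in(0,h)$,*
$$\int f_s\,d\nu-\int f_t\,d\mu\le-\frac{V_\varepsilon(\mu,\nu)}{2h}.\tag{6}$$

*Proof.* Put $Z:=\xi/h$, $\psi:=g(h\,\cdot)/h$ and $W:=Z+\sqrt hB_1$, so that $Y_\varepsilon=\nabla\psi(W)$. Then $\psi(W)+\psi^*(Y_\varepsilon)=\langle Y_\varepsilon,W\rangle$. Since $\psi$ and $\psi^*$ have affine minorants, both terms on the left are integrable.

In particular $\psi$ is integrable against some translate of $\gamma_h$. Therefore $\psi*\gamma_t$ is a finite smooth solution of the heat equation on $(0,h)\times\mathbb R^d$. It is convex in space and nondecreasing in $t$. Define
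$$\psi_t:=\psi*\gamma_t+\tfrac t2|\cdot|^2,\qquad f_t:=\psi_t^*.$$
As $D^2\psi_t\ge tI$, the function $f$ is smooth and $(D^2f_t)^{-1}=D^2\psi_t(\nabla f_t)$. Now (5) follows from $\partial_tf_t=-(\partial_t\psi_t)(\nabla f_t)$ and $2\partial_t\psi_t=\Delta\psi_t-td+|\cdot|^2$.

Using $\mathbb E[Y_\varepsilon|X]=X-hZ$, we compute
$$-\frac{V_\varepsilon}{2h}=\sqrt h\,\mathbb E\langle Y_\varepsilon,B_1\rangle-\frac h2\|Z\|^2=\mathbb E\,\psi^*(Y_\varepsilon)+\mathbb E\Big[\psi(W)+\frac h2|Z|^2-\langle X,Z\rangle\Big].$$
The first term is at least $\int f_s\,d\nu$, because $\psi\le\psi_s$. By Jensen's inequality the second is at least $\mathbb E[\psi_t(Z)-\langle X,Z\rangle]\ge-\int f_t\,d\mu$. ∎

*Proof of Theorem 1.* Apply Lemma 9 with $\mu=\nu$. For $s<t$, Tonelli's theorem gives
$$-V_\varepsilon\ge h\int_s^t\big(\mathcal E_\nu(f_r)-rd\big)\,dr.$$
Since $f_r\in\mathcal C$, letting $s\downarrow0$ and $t\uparrow h$ yields
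$$-V_\varepsilon/h^2\ge J(\nu)-dh/2.\tag{7}$$

For the converse, take $f\in\mathcal C$ with $D^2f\ge cI$ for some $c>0$, and let $p:=\nabla f(X)$. We have
$$\langle Y_\varepsilon,p+\sqrt hB_1\rangle\le f(Y_\varepsilon)+f^*(p+\sqrt hB_1),\qquad\langle X,p\rangle=f(X)+f^*(p).$$
Subtract and take expectations. The variables $X$ and $Y_\varepsilon$ have the same law, and $D^2f^*$ is bounded and continuous. Hence
$$\mathbb E\langle v_\varepsilon(X),p\rangle+\sqrt h\,\mathbb E\langle Y_\varepsilon,B_1\rangle\le\mathbb E\big[f^*(p+\sqrt hB_1)-f^*(p)\big]=\frac h2\int\mathrm{Tr}\big((D^2f)^{-1}\big)d\nu+o(h).$$
Inserting this in $-V_\varepsilon=2h^{3/2}\mathbb E\langle Y_\varepsilon,B_1\rangle-\|v_\varepsilon\|^2$ and completing the square, we obtain
$$\limsup_{\varepsilon\downarrow0}\Big(-V_\varepsilon/h^2+\|v_\varepsilon/h+\nabla f\|^2\Big)\le\mathcal E_\nu(f).$$
This extends to every $f\in\mathcal C$ by adding $c|x|^2/2$ and letting $c\downarrow0$. Together with (7) it gives $-V_\varepsilon/h^2\to J(\nu)$ and
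$$\limsup_{\varepsilon\downarrow0}\|v_\varepsilon/h+\nabla f\|^2\le\mathcal E_\nu(f)-J(\nu),\qquad f\in\mathcal C.$$
The right side can be made arbitrarily small, so $v_\varepsilon/h$ is Cauchy in $L^2(\nu)$. The same inequality identifies its limit. ∎

*Proof of Proposition 2.* Write $a(f)$ and $b(f)$ for the integrals of $|\nabla f|^2$ and $\mathrm{Tr}((D^2f)^{-1})$. Optimizing over positive multiples of $f$ gives
$$J(\nu)^3=c_0^3\inf_{f\in\mathcal C}a(f)\,b(f)^2,$$
where we may restrict to $b(f)<\infty$.

*Lower bound.* Suppose $N(\nu)>0$. The number $L:=\int\log\det D^2f\,d\nu$ is finite. A change of variables and the maximum entropy property of Gaussians give
$$a(f)\ge d\,N(\nabla f_\#\nu)=d\,N(\nu)e^{2L/d}.$$
The arithmetic–geometric mean inequality and Jensen's inequality give $b(f)\ge de^{-L/d}$. The lower bound follows. If $\nu$ has a nonzero absolutely continuous part, then $\nu\ge\lambda\nu'$ for some $\lambda>0$ and some probability measure $\nu'$ with bounded density. Hence $J(\nu)\ge\lambda J(\nu')>0$.

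*Upper bound.* We may assume $\nu$ is centred. For $f=\frac12\langle x,Hx\rangle$ we have $\mathcal E_\nu(f)=\mathrm{Tr}(H\Sigma H)+\mathrm{Tr}(H^{-1})$. This convex function of $H>0$ has infimum $c_0\mathrm{Tr}(\Sigma^{1/3})$. For invertible $\Sigma$ the infimum is attained at $H=(2\Sigma)^{-1/3}$, and otherwise it is approached by $(2\Sigma+\delta I)^{-1/3}$ as $\delta\downarrow0$.

If $\nu$ is Gaussian and $f\in\mathcal C$, let $H:=\int D^2f\,d\nu$. By Gaussian integration by parts, $x\mapsto Hx$ is the projection of $\nabla f$ onto the linear maps in $L^2(\nu)$. Thus $a(f)\ge\mathrm{Tr}(H\Sigma H)$. Jensen's inequality gives $b(f)\ge\mathrm{Tr}(H^{-1})$, so equality holds.

Conversely, equality means that the quadratic function with $H=(2\Sigma)^{-1/3}$ minimizes $\mathcal E_\nu$. Perturb it by small multiples of $\cos\langle k,x\rangle$ and $\sin\langle k,x\rangle$. Since $H^{-2}=2\Sigma H$, the characteristic function $\hat\nu$ satisfies
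$$\langle Hk,\nabla\hat\nu(k)+\hat\nu(k)\Sigma k\rangle=0.$$
So $e^{\langle k,\Sigma k\rangle/2}\hat\nu(k)$ is constant along the curves $t\mapsto e^{-tH}k$, and therefore equals $1$.

*Convolution.* We use the projection argument familiar from Stam's inequality [Sta59]. Let $U_i\sim\nu_i$ be independent and let $f\in\mathcal C$. Subtracting a linear function, we may assume $\mathbb E\nabla f(U_1+U_2)=0$. Put $f_1:=\mathbb Ef(\cdot+U_2)$ and $f_2:=\mathbb Ef(U_1+\cdot)$, which lie in $\mathcal C$. Let $a,b$ refer to $(f,\nu_1*\nu_2)$ and $a_i,b_i$ to $(f_i,\nu_i)$.

The variables $\nabla f_i(U_i)=\mathbb E[\nabla f(U_1+U_2)|U_i]$ are centred and independent, so $a_1+a_2\le a$. Jensen's inequality gives $b_i\le b$. Hence $ab^2\ge a_1b_1^2+a_2b_2^2$. ∎

We now turn to the line. For $\eta\preceq_c\nu$, a *flow between $\eta$ and $\nu$* is a family $(G_t)_{0<t<1}$ of concave functions on $[0,1]$, nondecreasing in $t$, with $G_\eta\le G_t\le G_\nu$. Then $q_t:=-\partial_uG_t$ is the quantile function of a measure lying between $\eta$ and $\nu$ in convex order. Define the *action*
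$$\mathcal I(G):=\int_0^1\!\!\int_0^1\sqrt{2\,\partial_tG_t(u)\,q_t'(u)}\,du\,dt,$$
where both derivatives are almost everywhere derivatives of monotone functions. This is a quantile version of the Eulerian formulation of martingale transport in [HT19]. Its advantage is that flows can be modified by pointwise operations.

**Lemma 10.** *(a) Every flow between $\eta$ and $\nu$ satisfies $\mathcal I(G)\le P(\eta,\nu)$.*

*(b) Suppose $\nu$ is not a Dirac mass. Then $G^\varepsilon_t:=G_{\mathrm{Law}(M^\varepsilon_t)}$ is a flow between $\eta_\varepsilon$ and $\nu$. It is smooth on $(0,1)^2$, and $\mathcal I(G^\varepsilon)=P(\eta_\varepsilon,\nu)$.*

*Proof.* (a) Apply Lemma 9 to the pair $(\eta,\nu)$. Set $k_t:=f_{h(1-t)}$ and $\Psi(t):=\int_0^1k_t(q_t)\,du$. For $s>t$, convexity gives $k_s(q_s)\ge k_s(q_t)+k_s'(q_t)(q_s-q_t)$. Apply (2) to $G_s-G_t\ge0$ and $k_s'\circ q_t$, and drop the singular part of $d(k_s'\circ q_t)$. This gives
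$$\Psi(s)-\Psi(t)\ge\int_0^1(k_s-k_t)(q_t)\,du+\int_0^1(G_s-G_t)\,k_s''(q_t)\,q_t'\,du.$$
Both integrands are nonnegative, so $\Psi$ is nondecreasing. By Fatou's lemma and (5), for almost every $t$,
$$\Psi'(t)+\frac{h^2}2\ge\int_0^1\frac h{2k_t''(q_t)}+k_t''(q_t)\,\partial_tG_t\,q_t'\,du\ge\sqrt h\int_0^1\sqrt{2\,\partial_tG_t\,q_t'}\,du.$$
On the other hand, the convex order and (6) give
$$\Psi(s)-\Psi(t)\le\int k_s\,d\nu-\int k_t\,d\eta\le-\frac{V_\varepsilon(\eta,\nu)}{2h}.$$
Therefore $\mathcal I(G)\le-V_\varepsilon(\eta,\nu)/(2\varepsilon)+\varepsilon/2$. By Lemma 8 the right side tends to $P(\eta,\nu)$.

(b) Write $M^\varepsilon_t=m(t,W_t)$ with $W_t:=\xi/\varepsilon+B_t$ and $m(t,\cdot):=g'(\varepsilon\,\cdot)*\gamma_{1-t}$. For $0<t<1$ the function $m$ is smooth, and $m_z>0$ because $g'$ is nondecreasing and not constant. The variable $W_t$ has a smooth positive density $p(t,z)$. Evaluating at the $u$-quantile of $W_t$, we have $q_t=m$ and $q_t'=m_z/p$.

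The martingale $M^\varepsilon$ has volatility $m_z$ and density $p/m_z$. By Dupire's equation [Dup94], which follows here from Itô's formula, $C(t,x):=\mathbb E(M^\varepsilon_t-x)^+$ satisfies $\partial_tC=\frac12m_zp$ at $x=m(t,z)$. Moreover
$$G^\varepsilon_t(u)=\min_x\{C(t,x)+(1-u)x\},$$
with minimizer $q_t(u)$. Hence $\partial_tG_t^\varepsilon=\frac12m_zp$, and the integrand of the action is $m_z$. Thus
$$\mathcal I(G^\varepsilon)=\mathbb E\int_0^1m_z(t,W_t)\,dt=\mathbb E[Y_\varepsilon B_1]=P(\eta_\varepsilon,\nu).\qquad∎$$

The next lemma says that, off $S$, the limiting flow does not reach $G_\nu$ before time $1$.

**Lemma 11.** *Let $Y_0$ be as in Lemma 8 and let $G^0_t:=G_{\mathrm{Law}(\mathbb E[Y_0|X,B_t])}$. Then $G_t^0(u)<G_\nu(u)$ for all $t\in(0,1)$ and $u\in(0,1)\setminus S$.*

*Proof.* For an integrable $Z$, $G_{\mathrm{Law}(Z)}(u)$ is the maximum of $\mathbb E[Z\chi]$ over $0\le\chi\le1$ with $\mathbb E\chi=1-u$. Such a $\chi$ is a maximizer exactly when it equals $1$ on $\{Z>c\}$ and $0$ on $\{Z<c\}$, where $c$ is the $u$-quantile of $Z$. Some maximizer is a function of $Z$.

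Suppose $G^0_t(u)=G_\nu(u)$. Then there is a maximizer for $Y_0$ of the form $\chi(X,B_t)$. Now $Y_0$ is a function of $(X,B_1)$, and the law of $(B_t,B_1)$ is equivalent to the product of its marginals. The characterization of maximizers therefore still holds when $B_t$ is replaced in $\chi$ by an independent copy. Averaging over this copy gives a maximizer $\bar\chi(X)$. Hence
$$G_\nu(u)=\mathbb E\big[\mathbb E[Y_0|X]\,\bar\chi(X)\big]\le G_{\bar\mu}(u),$$
so $u\in S$. ∎

*Proof of Theorem 3.* If $\nu$ is a Dirac mass, then $R_\varepsilon=0$, $v_\varepsilon=v_0$ and $w=0$, and the claims hold. So let $s_\nu:=\mathrm{Var}(\nu)^{1/2}>0$.

*Step 0: preparations.* By (2),
$$\int\big|\sqrt{Aw}-\sqrt{\tilde Aw}\big|\,du\le\Big(\int|A-\tilde A|\,dq_\nu\Big)^{1/2}\le\big(s_\nu\|A'-\tilde A'\|\big)^{1/2}.$$
Thus $-\mathcal L$ is continuous, strictly convex and coercive on the closed convex set $\mathcal A$. So $A_*$ exists and is unique.

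By Proposition 6, $\zeta=(\mathrm{Id}-\varphi')\circ q_\mu$ is nondecreasing. The function $q_{\bar\mu}$ is the $L^2$-projection of $q_\mu$ onto a convex set containing $q_\nu$. Hence
$$\int(G_\nu-G_{\bar\mu})\,d\zeta=\int_0^1\zeta\,(q_\nu-q_{\bar\mu})\,du\le0.$$
This shows $F\subseteq S$, as is known from [ACJ20].

For $\eta\preceq_c\nu$ and $D:=G_{\bar\mu}-G_\eta$ we have $q_\mu-q_\eta=\zeta-D'$. By (2) and (3),
$$R_\varepsilon\ge2\varepsilon\big(P(\eta,\nu)-P(\bar\mu,\nu)\big)-\|D'\|^2-2\int D\,d\zeta,\quad\text{with equality for }\eta=\eta_\varepsilon.\tag{8}$$

Finally, two almost everywhere differentiable functions that agree on a set have the same derivative almost everywhere on that set. Using this twice, we see that
$$G\text{ concave and }G_{\bar\mu}\le G\le G_\nu\quad\Longrightarrow\quad-G''=w\ \text{ a.e. on }S.\tag{9}$$

*Step 1: turning the optimizer into a flow between $\bar\mu$ and $\nu$.* Let $D:=G_{\bar\mu}-G_{\eta_\varepsilon}$, which is nonnegative on $S$. Define $\widehat D:=D$ on $S\cup\{0,1\}$. On the closure of each component of $(0,1)\setminus S$, let $\widehat D$ be the least concave majorant of $D$. Then $\widehat D\ge\max(D,0)$.

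The function $\widehat D$ arises from $D$ by affine interpolation on the components of $\{\widehat D>D\}$. Its derivative is obtained by averaging $D'$ over these intervals. So $\widehat D\in H_0^1$ and
$$\|D'\|^2=\|\widehat D'\|^2+\|D'-\widehat D'\|^2.$$

Now put
$$\widehat G_t:=\min\big(G_t^\varepsilon+\widehat D,\ G_\nu\big).$$
This is continuous in $u$, nondecreasing in $t$, and lies between $G_{\bar\mu}$ and $G_\nu$. It is concave on each component of $(0,1)\setminus S$.

We claim that it is concave on $[0,1]$. Otherwise, for the chord $\ell$ of $\widehat G_t$ over some interval $[a,b]$, the function $\widehat G_t-\ell$ has a negative minimum on $[a,b]$. Let $u$ be the largest minimizer. If $u\in S$, then $\widehat G_t(u)=G_\nu(u)\ge\ell(u)$ by concavity of $G_\nu$, a contradiction. If $u\notin S$, then $\widehat G_t-\ell$ is concave near its minimizer $u$, hence constant near $u$. This contradicts the choice of $u$.

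So $\widehat G$ is a flow between $\bar\mu$ and $\nu$. On the open set $\{G^\varepsilon_t+\widehat D<G_\nu\}$ we have $u\notin S$, so $\widehat D$ is locally concave. There the integrand of $\mathcal I(\widehat G)$ dominates that of $\mathcal I(G^\varepsilon)$. For fixed $u$, the remaining times form an interval
$$T_\varepsilon(u):=\{t:G^\varepsilon_t(u)\ge G_\nu(u)-\widehat D(u)\},$$
over which $G_t^\varepsilon(u)$ increases by at most $\widehat D(u)$. Set
$$A_\varepsilon:=\widehat D/h,\qquad r_\varepsilon(u):=\int_{T_\varepsilon(u)}(q^\varepsilon_t)'(u)\,dt,\qquad\text{where }q^\varepsilon_t:=-\partial_uG^\varepsilon_t.$$
Lemma 10 and the Cauchy–Schwarz inequality in $t$ give
$$P(\eta_\varepsilon,\nu)-P(\bar\mu,\nu)\le P(\eta_\varepsilon,\nu)-\mathcal I(\widehat G)\le\sqrt h\int_0^1\sqrt{2A_\varepsilon r_\varepsilon}\,du.\tag{10}$$
Insert this in (8). Since $D=\widehat D$ on $F$, we obtain
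$$\frac{R_\varepsilon}{h^2}+\|A_\varepsilon'\|^2+\|D'/h-A_\varepsilon'\|^2+\frac2h\int A_\varepsilon\,d\zeta\le2\int_0^1\sqrt{2A_\varepsilon r_\varepsilon}\,du.\tag{11}$$

Let $\bar q_\varepsilon:=\int_0^1q_t^\varepsilon\,dt$. Then $r_\varepsilon\,du\le d\bar q_\varepsilon$ and $\mathrm{sd}(\bar q_\varepsilon)\le s_\nu$, so (2) gives
$$\int_0^1A_\varepsilon r_\varepsilon\,du\le s_\nu\|A_\varepsilon'\|.\tag{12}$$
Therefore
$$R_\varepsilon/h^2\le\max_{y\ge0}\big(2\sqrt{2s_\nu y}-y^2\big)=c_0s_\nu^{2/3},$$
which is the asserted bound. By Theorem 1 and Proposition 2 it is asymptotically attained when $\mu=\nu$ is Gaussian.

All terms on the left of (11) are nonnegative. So $(A_\varepsilon)$ is bounded in $H^1_0$ and $\int A_\varepsilon\,d\zeta=O(h)$. Also $P(\eta_\varepsilon,\nu)\ge P(\bar\mu,\nu)$ by (4). Hence (10) shows that
$$P(\bar\mu,\nu)=\sup\{\mathcal I(G):G\text{ is a flow between }\bar\mu\text{ and }\nu\}.\tag{13}$$

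*Step 2: the upper bound.* From any sequence $\varepsilon\downarrow0$, extract a subsequence along which $Y_\varepsilon\to Y_0$ in $L^2$, and $A_\varepsilon\to A$ uniformly and weakly in $H_0^1$. Fatou's lemma gives $\int A\,d\zeta=0$, so $A\in\mathcal A$.

Define $q_t^0$ and $\bar q_0$ from $G^0$ as above. Since $\|q_t^\varepsilon-q_t^0\|\le\|Y_\varepsilon-Y_0\|$, we have $G^\varepsilon\to G^0$ uniformly and $d\bar q_\varepsilon\to d\bar q_0$ vaguely on $(0,1)$. Along a further subsequence, $r_\varepsilon\,du$ converges vaguely to a measure $\lambda\le d\bar q_0$.

Let $K\subset(0,1)\setminus S$ be compact and let $\tau\in(0,1)$. We have $\widehat D\to0$ uniformly. So by Lemma 11, for small $\varepsilon$, $T_\varepsilon(u)\subseteq(\tau,1)$ for all $u\in K$. By (2), the masses $dq_t^\varepsilon(K)$ are bounded by a constant $C_K$. Hence $\limsup\int_Kr_\varepsilon\le C_K(1-\tau)$. As $\tau$ and $K$ are arbitrary, $\lambda$ is concentrated on $S$. Applying (9) to $\int_0^1G_t^0\,dt$, we find that the density $\lambda_{ac}$ of the absolutely continuous part of $\lambda$ is at most $w$.

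Let $I_\delta:=[\delta,1-\delta]$. For every continuous $\theta>0$, the inequality $2\sqrt{ar}\le a/\theta+\theta r$ gives
$$\limsup\ 2\int_{I_\delta}\sqrt{A_\varepsilon r_\varepsilon}\,du\le\int_{I_\delta}\frac A\theta\,du+\int_{I_\delta}\theta\,d\lambda.$$
By approximation in $L^1(du+\lambda)$, this holds for all Borel $\theta$ bounded away from $0$ and $\infty$. The infimum of the right side over such $\theta$ is $2\int_{I_\delta}\sqrt{A\lambda_{ac}}\,du$. By (12), the integral of $\sqrt{A_\varepsilon r_\varepsilon}$ outside $I_\delta$ is $O(\sqrt\delta)$, uniformly in $\varepsilon$. Consequently
$$\limsup\int_0^1\sqrt{A_\varepsilon r_\varepsilon}\,du\le\int_0^1\sqrt{Aw}\,du.$$
Since $\|A_\varepsilon'\|^2=\|A'\|^2+\|A_\varepsilon'-A'\|^2+o(1)$, inequality (11) yields, along the subsequence,
$$\limsup\Big(\frac{R_\varepsilon}{h^2}+\|D'/h-A_\varepsilon'\|^2+\|A_\varepsilon'-A'\|^2\Big)\le\mathcal L(A)\le\Lambda.\tag{14}$$

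*Step 3: the lower bound.* First let $A\in\mathcal A$ satisfy $A''\ge-nw$ in the sense of distributions, for some $n$, and let $h<1/n$. Given a flow $G$ between $\bar\mu$ and $\nu$, set
$$\tilde G_t:=G_t-h(1-t)A.$$
By (9), $-\partial_{uu}\tilde G_t\ge q_t'-nhw\ge0$ in the sense of distributions. For the same reason $G_{\bar\mu}-hA$ is concave, so it equals $G_\eta$ for some $\eta\preceq_c\nu$. Thus $\tilde G$ is a flow between $\eta$ and $\nu$.

Off $S$, the integrand of $\mathcal I(\tilde G)$ dominates that of $\mathcal I(G)$. On $S$ we have $\partial_tG=0$, $\partial_t\tilde G=hA$ and $-\partial_{uu}\tilde G\ge(1-nh)w$. By Lemma 10(a) and (13),
$$P(\eta,\nu)\ge P(\bar\mu,\nu)+\sqrt{h(1-nh)}\int_0^1\sqrt{2Aw}\,du.$$
Now (8) with $D=hA$ gives $\liminf R_\varepsilon/h^2\ge\mathcal L(A)$.

It remains to approach $\Lambda$ by such functions. As in Step 0, there is a maximizer $A^{(n)}\in\mathcal A$ of
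$$\mathcal L_n(A):=\int_0^12\min\big(\sqrt{2Aw},\,nAw\big)-|A'|^2\,du.$$
Let $0\le\phi\in C_c^\infty(0,1)$ and $\delta>0$. Then $(A^{(n)}-\delta\phi)^+\in\mathcal A$, and $a\mapsto\min(\sqrt{2aw},naw)$ is $nw$-Lipschitz. Maximality therefore gives
$$\|(A^{(n)})'\|^2-\|(A^{(n)}-\delta\phi)'\|^2\le2\delta n\int_0^1w\phi\,du.$$
Dividing by $\delta$ and letting $\delta\downarrow0$, we get $(A^{(n)})''\ge-nw$. By monotone convergence,
$$\mathcal L(A^{(n)})\ge\mathcal L_n(A^{(n)})\ge\mathcal L_n(A_*)\to\Lambda.$$
Hence $\liminf R_\varepsilon/h^2\ge\Lambda$.

*Step 4: conclusion.* Comparing Step 3 with (14) shows that $R_\varepsilon/h^2\to\Lambda$, that every limit $A$ in Step 2 equals $A_*$, and that $(q_{\eta_\varepsilon}-q_{\bar\mu})/h\to A_*'$ in $L^2$. By Proposition 7, $\mathrm{Id}+v_\varepsilon$ is an optimal map from $\mu$ to $\eta_\varepsilon$. So $q_{\eta_\varepsilon}-q_{\bar\mu}=(v_\varepsilon-v_0)\circ q_\mu$ almost everywhere. ∎

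The next construction uses the mechanism behind the instability of martingale transport found by Brückerhoff and Juillet [BJ22]: an arbitrarily small transverse displacement can make the martingale coupling unique. See [BHP26] for further instability results.

*Proof of Theorem 4.* On the line, let $\rho:=\frac12(\delta_{-1}+\delta_1)$. With $z<1$ the upper quartile of $\gamma_1$,
$$\kappa:=\mathrm{MCov}\big(\tfrac12\delta_0+\tfrac12\rho,\gamma_1\big)-\tfrac12\mathrm{MCov}(\rho,\gamma_1)=\frac{2e^{-z^2/2}-1}{\sqrt{2\pi}}>0.$$
Choose $\varepsilon_n\downarrow0$ with $\omega\le\kappa2^{-n}$ on $(0,\varepsilon_n]$. Then choose $0<\theta_n<2^{-n}$ with $\theta_n^2\le\kappa\varepsilon_{n+1}$. Let $e_1,e_2$ be the first two unit vectors, $a_n:=2^{-n}e_2$ and $b_n:=a_n+\theta_ne_2$. Define
$$\nu_n:=\tfrac12\delta_{a_n}+\tfrac14\delta_{b_n-e_1}+\tfrac14\delta_{b_n+e_1},\qquad\mu:=\sum_{n\ge1}2^{-n}\,\frac{\delta_{a_n}+\delta_{b_n}}2,\qquad\nu:=\sum_{n\ge1}2^{-n}\nu_n.$$

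The second coordinate has the same law under $\mu$ and $\nu$, so every martingale coupling leaves it unchanged. There is therefore exactly one martingale coupling. It fixes $a_n$ and splits $b_n$ between $b_n\pm e_1$.

For $\varepsilon\in[\varepsilon_{n+1},\varepsilon_n]$, modify this coupling by sending both $a_n$ and $b_n$ to $\nu_n$. The barycentric cost increases by $2^{-n}\theta_n^2/4$, and the integrated maximal covariance increases by $2^{-n}\kappa$. Thus
$$R_\varepsilon\ge2^{-n}\big(2\kappa\varepsilon-\theta_n^2/4\big)\ge\kappa2^{-n}\varepsilon\ge\varepsilon\,\omega(\varepsilon).\qquad∎$$

*Proof of Corollary 5.* For a process in (1), let $y^2:=\mathbb E\int_0^1|v_t|^2dt$. From $X_0+\int_0^1\sigma_tdB_t=X_1-\int_0^1v_tdt$ we get
$$\mathbb E\int_0^1|\sigma_t|^2dt=\int|x|^2d(\nu-\mu)+O(y+y^2).$$
Also $|\mathbb E\int_0^1\langle B_t,v_t\rangle dt|\le\sqrt d\,y$. So the Schrödinger–Bass cost of the process exceeds its cost in (1) by
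$$\varepsilon\Big(d+\int|x|^2d(\nu-\mu)\Big)+O\big(\varepsilon(y+y^2)\big).$$
Both costs are at least $y^2-O(\varepsilon)$, and both are $O(\varepsilon)$ for stretched Brownian motion from $\mu$ to $\nu$. Both infima can therefore be restricted to $y=O(\sqrt\varepsilon)$. The claim follows from (1) and $V_\varepsilon=-2\varepsilon P(\mu,\nu)-R_\varepsilon$. ∎

**Remark 12.** Theorems 1 and 3 give the dual formula $J(\nu)=\Lambda(\nu,\nu)$ on the line. For the uniform law on $[0,1]$ we have $w=1$ and $F=\emptyset$, and $A_*$ solves $-A''=(2A)^{-1/2}$ with zero boundary values. The first integral is $\frac12|A'|^2+\sqrt{2A}=(9/32)^{1/3}$, which yields $J=\frac65(9/32)^{1/3}\approx0.786$. The bounds of Proposition 2 are approximately $0.734$ and $0.825$.
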